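# A Short Proof of Covariate Selection Consistency for the Synthetic Control Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Yoon (2026) select covariates for the synthetic control method with the group square-root LASSO. Their main theorem says that the valid covariates are recovered exactly, with a sup-norm bound on the estimation error. We give a short proof from first principles. If a candidate solution flags a valid covariate, we move the offending fit onto the true support by least squares, and the criterion strictly decreases. The Pythagorean theorem then gives the error bound. No oracle inequality, auxiliary optimization problem or dual certificate is needed. The printed hypotheses require five corrections, each of which we show to be necessary. With these in place, we obtain all three conclusions under a weaker compatibility condition and with an explicit constant.

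**Keywords:** synthetic control method, variable selection, square-root LASSO, irrepresentable condition.

**JEL Codes:** C21, C23, C52

## 1 Introduction

The synthetic control method estimates the counterfactual outcome of a treated unit by a weighted average of untreated units (Abadie and Gardeazabal, 2003; Abadie et al., 2010). A covariate helps to estimate the weights when it obeys the same weights as the outcome, and it can bias them otherwise.

To formalize this, Park and Yoon (2026) give the outcome the weights $w^*$ and the $k$-th time-varying covariate the weights $w^*+\delta^k$. The covariate is *valid* if $\delta^k=0$. They estimate the $\delta^k$ by the group square-root LASSO (Belloni et al., 2011; Bunea et al., 2014) and refit the synthetic control on the covariates found to be valid. Our subject is their main result, Theorem 1, which says that the first step selects correctly.

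Their proof follows that of Theorem II.2 in Bunea et al. (2014), the closest earlier result. That argument has four ingredients: a prediction and estimation bound, a lemma that the residual does not vanish, a lemma comparing the residual with the noise, and a Schur-complement elimination in the Karush–Kuhn–Tucker (KKT) system. Massias et al. (2020) have a short proof of a related bound. However, they assume mutual incoherence and an upper bound on the signal, and they recover the support only after thresholding. Another route is the primal-dual witness method (Wainwright, 2009; see also Tropp, 2006). It solves a second problem restricted to the true support, extends its subgradient to a strictly feasible dual vector, and transfers the conclusion to all minimizers by a further argument.

We instead compare a minimizer with one explicit competitor. Moving to the competitor lowers the penalty by more than it can raise the loss, unless the two points coincide. This replaces the KKT elimination, or alternatively the three steps of the witness method. A single Pythagorean estimate, applied once to the noise and once to the residual, replaces the three preparatory results.

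The tools are familiar. The competitor comes from partial regression (Frisch and Waugh, 1933), which Slawski and Hein (2013, Lemma 2) use to separate the off-support part of non-negative least squares. Tropp (2006, Lemma 6) also compares objective values, starting from the minimizer of the restricted problem. Our bound on the residual is an inequality version of a computation in Tian et al. (2018, Lemma 2). Our contribution is to combine these ideas into a direct proof.

Section 2 states the theorem and a tuning rule. Section 3 shows why the printed hypotheses must be corrected, and Section 4 concludes. Appendix A contains the entire proof of the theorem and does not depend on the other appendices.

## 2 Models

### 2.1 The settings

There are $p=J-1$ donors, $q$ covariates and $T_0$ pre-treatment periods, and $n=(1+q)T_0$. The vectors $\mathcal Y_1,\mathcal X_1^k\in\mathbb R^{T_0}$ hold the treated unit's outcome and covariates. The $T_0\times p$ matrices $\mathcal Y_0,\mathcal X_0^k$ hold those of the donors and are treated as fixed. The model is $Z_1=Z_0\omega^*+\sigma\varepsilon$ with $\sigma>0$, where

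$$
Z_1=\begin{pmatrix}\mathcal Y_1\\ \mathcal X_1^1\\ \vdots\\ \mathcal X_1^q\end{pmatrix},\qquad
Z_0=\begin{pmatrix}\mathcal Y_0&0&\cdots&0\\ \mathcal X_0^1&\mathcal X_0^1&&0\\ \vdots&&\ddots&\\ \mathcal X_0^q&0&&\mathcal X_0^q\end{pmatrix},\qquad
\omega^*=\begin{pmatrix}w^*\\ \delta^1\\ \vdots\\ \delta^q\end{pmatrix}.
$$

The groups are numbered $0,\dots,q$ and have sizes $p^k=p$. Write $a_k=\tilde\omega^k\sqrt{p^k}$, where $\tilde\omega^k$ is the pilot weight of group $k$, and let $\|\cdot\|$ be the Euclidean norm. The estimator $\widehat\omega=(\widehat w,\widehat\delta^1,\dots,\widehat\delta^q)$ is any minimizer of

$$
\frac{\|Z_1-Z_0\omega\|}{\sqrt n}+\frac\lambda n\sum_{k=1}^q a_k\|\omega^k\|, \tag{1}
$$

where $\lambda,a_1,\dots,a_q>0$. Group $0$ is not penalized. Its weight $a_0\ge0$ appears only in the hypotheses. The weights may depend on the data, provided that the hypotheses hold for their realized values.

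Let $\mathcal S=\{k\ge1:\delta^k\ne0\}$ be the set of invalid covariates and $\widehat{\mathcal S}=\{k\ge1:\widehat\delta^k\ne0\}$ its estimate. Put $S=\mathcal S\cup\{0\}$, so that $C=S^C$ is the set of valid covariates. Finally, let $X=Z_0/\sqrt n$, with column blocks $X_k$, $X_S$ and $X_C$, and let $\Sigma=X_S^\top X_S$.

### 2.2 First stage: variable selection

We number the assumptions as Park and Yoon (2026) do. Let $U=\{(u^k)_{k\in S}:\|u^k\|\le a_k\text{ for all }k\in S\}$.

**Assumption 1** (Group Irrepresentable Condition)**.** *The matrix $\Sigma$ is invertible and, for some $\eta\in(0,1)$,*

$$
\|X_k^\top X_S\Sigma^{-1}u\|\le(1-\eta)a_k\qquad\text{for all }k\in C,\ u\in U.
$$

**Assumption 2** (Beta-min Condition)**.** *With $D$ as in Theorem 1, $\|\delta^k\|_\infty\ge D\lambda\sigma a_k/n$ for all $k\in\mathcal S$.*

**Assumption 3** (Compatibility Condition)**.** *Let $s^*=\sum_{k\in S}p^k$. For some $\kappa>0$ and all $\Delta$ supported on $S$,*

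$$
\sum_{k\in S}a_k\|\Delta^k\|\le\frac{\sqrt{s^*}}{\kappa}\|X\Delta\|.
$$

Park and Yoon require this inequality on a cone, indexed by $\gamma>1$, that contains every vector supported on $S$. Their condition therefore implies ours.

**Assumption 4** (Sparsity Condition)**.** *We have $s^*<n^2\kappa^2/\lambda^2$. Equivalently, $\rho:=\lambda\sqrt{s^*}/(n\kappa)<1$.*

The noise is controlled by the event

$$
\mathcal E=\Big\{\varepsilon\ne0\ \text{ and }\ \|X_k^\top\varepsilon\|\le\frac\eta2\,\frac{\lambda a_k}{n}\,\|\varepsilon\|\ \text{ for }k=0,\dots,q\Big\}.
$$

When $a_0>0$, this is $\{V\le\eta\lambda/2\}$, where $V=\max_{0\le k\le q}n\|X_k^\top\varepsilon\|/(a_k\|\varepsilon\|)$.

Given $\alpha\in(0,1)$, choose $c_\alpha$ so that $\mathcal B=\{\|\varepsilon\|\le c_\alpha\sqrt n\}$ has probability at least $1-\alpha$. For errors with mean zero and unit variance, Markov's inequality allows $c_\alpha=\alpha^{-1/2}$. For $\varepsilon\sim N(0,I_n)$, the standard bound $P(\|\varepsilon\|>\sqrt n+x)\le e^{-x^2/2}$ allows $c_\alpha=1+\sqrt{2\log(1/\alpha)/n}$. As in the earlier proofs, the error bound involves the design constant

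$$
\zeta=\max_{u\in U}\max_{k\in\mathcal S}\frac{\|(\Sigma^{-1}u)^k\|_\infty}{a_k},
$$

which we set to zero if $\mathcal S$ is empty.

**Theorem 1** (Model Selection Consistency)**.** *Let Assumptions 1, 3 and 4 hold, and let*

$$
D>\zeta c_\alpha\Big(\frac\eta2+\frac1{\sqrt{1-\rho^2}}\Big). \tag{2}
$$

*On $\mathcal E\cap\mathcal B$, and hence on $\mathcal E$ outside an event of probability at most $\alpha$, every minimizer of (1) satisfies:*

1. *$\widehat\omega^{C}=0$;*
2. *$\|(\widehat\omega-\omega^*)^k\|_\infty<D\lambda\sigma\tilde\omega^k\sqrt{p^k}/n$ for all $1\le k\le q$;*
3. *$\widehat{\mathcal S}=\mathcal S$, if Assumption 2 also holds.*

Appendix A gives the proof.

**Remark 1 (Corrections to the printed hypotheses).** The three conclusions are those of Park and Yoon. We correct their hypotheses in five places. Each correction restores a feature of Theorem II.2 in Bunea et al. (2014), read with group weights $a_k$.

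(i) Assumption 1 holds for all $u\in U$. The printed version refers to an unspecified subgradient.

(ii) Assumption 1 carries the weights $a_k$.

(iii) The denominator of $V$ includes $\tilde\omega^k$, as it does in the appendix of Park and Yoon.

(iv) The maximum in $V$ runs over all groups, including group $0$.

(v) The noise threshold matches Assumption 1. The printed event is $\mathcal A_1=\{V\le\lambda/(\bar\gamma\vee2\bar\eta)\}$, with $\bar\gamma=\frac{\gamma+1}{\gamma-1}$ and $\bar\eta=\frac{1+\eta}{1-\eta}$. This $\bar\eta$ comes from Bunea et al., whose irrepresentable bound is $\eta$. For the bound $1-\eta$, it should read $\bar\eta=\frac{2-\eta}{\eta}$.

Our event $\mathcal E$ contains the corrected $\mathcal A_1$. If $\eta\ge\sqrt2-1$, the printed threshold is at most $\eta\lambda/2$, so it is covered as well. ◊

**Remark 2 (Scope).** The proof uses neither the form of $Z_0$ nor equal group sizes. Deleting group $0$ therefore gives Theorem II.2 of Bunea et al. (2014) too. Like the estimator in Park and Yoon's theorem, (1) is unconstrained. We do not address their informal Remark 2 on simplex constraints. ◊

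### 2.3 Tuning parameter

For Gaussian noise and a calibrated $\lambda$, no noise event is needed in the statement, and group $0$ can be left out of the calibration.

**Corollary 1.** *Let $\varepsilon\sim N(0,I_n)$ and $n>2p$, and let $b$ be the $1-\alpha/(2q)$ quantile of the $\mathrm{Beta}(p/2,(n-2p)/2)$ distribution. Suppose that Assumptions 1, 3 and 4 hold for some $a_0\ge0$, and that*

$$
\lambda\ge\frac{2n\sqrt b}{\eta}\max_{1\le k\le q}\frac{\|X_k\|_{\mathrm{op}}}{a_k}. \tag{3}
$$

*Then conclusions 1–3 hold with probability at least $1-\alpha$, with $c_{\alpha/2}$ in place of $c_\alpha$ in (2).*

Appendix B gives the proof. Rule (3) is a variant of the $F$-quantile rule of Bunea et al. (2014), and it does not involve $\sigma$. Whenever $\widehat{\mathcal S}=\mathcal S$, the second-stage synthetic control uses exactly the valid covariates and so coincides with the oracle fit.

## 3 Counterexample study

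**Proposition 1.** *In the model of Section 2.1 with Gaussian noise:*

1. *Conclusion 1 of Theorem 1 is false under the printed hypotheses. It remains false if any one of the corrections (i)–(v) is omitted and the other four are kept.*
2. *The dependence of $D$ on $1-\rho$ cannot be removed. The normalized error in conclusion 2 can diverge while $\eta$ is fixed and $\kappa$ and $\zeta$ have positive finite limits.*

Table 1 lists the examples for the first claim, and Appendix C verifies both claims. The second claim qualifies Park and Yoon's comment that $D$ does not depend on $n$, $p^k$ or $q$. By (2), that comment is correct when $\rho$ stays bounded away from one.

## 4 Conclusion

Consistent covariate selection follows from one comparison of objective values and two uses of a Pythagorean estimate. The argument applies to every minimizer, allows the outcome weights to go unpenalized, and uses compatibility only on the true support. An extension to simplex constraints would need a different competitor, since ours need not be feasible.

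## Tables

Table 1: Examples in which a valid covariate is rejected

| Omitted correction | $m$ | Weights $(a_0,\dots,a_q)$ | Scores $(g_0,\dots,g_q)$ | $L$ | $R$ |
|---|---|---|---|---|---|
| (i) | $100$ | all $1$ | $(0,-\frac1{20},\dots,-\frac1{20},0)$ | $2$ | $1$ |
| (ii) | $1$ | $(1,1,\frac15)$ | $(0,0,0)$ | $0$ | $-\frac15$ |
| (iii) | $1$ | all $\frac1{100}$ | $(0,0,-\frac1{20})$ | $\frac1{20}$ | $\frac3{500}$ |
| (iv) | $1$ | all $1$ | $(2,0,0)$ | $\frac45$ | $\frac35$ |
| (v) | $1$ | all $1$ | $(\frac38,-\frac38,-\frac38)$ | $\frac{27}{40}$ | $\frac35$ |

Note: The notation is defined in Appendix C. Selection fails when $L>R$. In the first row, half of the nonzero $\delta^j$ equal $1$ and half equal $-1$. In the other rows, $\delta^1=1$.

## Appendix

### A Proof of Theorem 1

*Proof.* Put $\lambda_k=\lambda a_k/n$, and for a set $I$ of groups write $|h|_I=\sum_{k\in I}\lambda_k\|h^k\|$. Let $e=\sigma\varepsilon/\sqrt n$ be the noise and $r=e-X(\widehat\omega-\omega^*)$ the residual. The value of (1) at $\widehat\omega$ is then $\|r\|+|\widehat\omega|_{\mathcal S}+|\widehat\omega|_C$. Let $P$ be the orthogonal projection onto the columns of $X_S$, and let $Q$ be the complementary projection.

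**A Pythagorean estimate.** For $v\in\mathbb R^n$ and $0\le t\le1$,

$$
\|X_k^\top v\|\le t\lambda_k\|v\|\ \text{ for all }k\in S\quad\Longrightarrow\quad\|Qv\|\ge\sqrt{1-t^2\rho^2}\,\|v\|. \tag{4}
$$

Indeed, write $Pv=X\Delta$ with $\Delta$ supported on $S$. By Assumption 3,

$$
\|Pv\|^2=v^\top X\Delta\le t\|v\|\,|\Delta|_S\le t\rho\|v\|\,\|Pv\|,
$$

and $\|Qv\|^2=\|v\|^2-\|Pv\|^2$ gives (4). On $\mathcal E$ we may take $v=e$ and $t=\eta/2$, so

$$
\|Qe\|\ge\sqrt{1-\eta^2/4}\,\|e\|>(1-\eta/2)\|e\|>0. \tag{5}
$$

**Part 1.** Define $h$ by $h^C=\widehat\omega^C$ and $h^S=-\Sigma^{-1}X_S^\top X_Ch^C$, so that $Xh=QX_Ch^C$. Choose $u\in(\lambda/n)U$ with $u^\top h^S=|h|_S$. Assumption 1 gives

$$
|h|_S=-\sum_{k\in C}(X_k^\top X_S\Sigma^{-1}u)^\top h^k\le(1-\eta)|h|_C. \tag{6}
$$

Compare $\widehat\omega$ with $\widehat\omega-h$. By the triangle inequality, the latter has a penalty smaller by at least $|h|_C-|h|_S\ge\eta|h|_C$. Like $\omega^*$, it is supported on $S$, so its residual $\bar r=r+Xh$ satisfies $Q\bar r=Qe$. Hence $\|\bar r\|\ge\|Qe\|$ and $\bar r^\top Xh=e^\top Xh$. Now

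$$
\eta|h|_C\ \le\ \|\bar r\|-\|r\|\ \le\ \frac{\bar r^\top(\bar r-r)}{\|\bar r\|}\ =\ \frac{e^\top Xh}{\|\bar r\|}\ \le\ \frac{(1-\eta/2)\|e\|}{\|Qe\|}\;\eta|h|_C .
$$

The first inequality is the minimality of $\widehat\omega$, and the second is Cauchy–Schwarz. The last combines (6) with the bound $e^\top Xh\le\frac\eta2\|e\|(|h|_S+|h|_C)$, which holds on $\mathcal E$. By (5), the final fraction is less than one. Thus $|h|_C=0$, that is, $\widehat\omega^C=0$.

**Part 2.** By Part 1, $Qr=Qe\ne0$. The loss is therefore differentiable at $\widehat\omega$, with gradient $-X_k^\top r/\|r\|$ in group $k$. The penalty is $\lambda_k$-Lipschitz in that group, so minimality forces $\|X_k^\top r\|\le\lambda_k\|r\|$. Taking $v=r$ and $t=1$ in (4) gives

$$
\|r\|\le\frac{\|Qe\|}{\sqrt{1-\rho^2}}\le\frac{\|e\|}{\sqrt{1-\rho^2}}. \tag{7}
$$

Also by Part 1,

$$
(\widehat\omega-\omega^*)^S=\Sigma^{-1}X_S^\top(e-r), \tag{8}
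$$

and $\|X_k^\top(e-r)\|\le\lambda_k(\frac\eta2\|e\|+\|r\|)$ for every $k\in S$. On $\mathcal B$ we have $\|e\|\le\sigma c_\alpha$. The definition of $\zeta$, (7) and (2) now give

$$
\|(\widehat\omega-\omega^*)^k\|_\infty\le\zeta\lambda_k\Big(\frac\eta2\|e\|+\|r\|\Big)<D\sigma\lambda_k\qquad\text{for }k\in\mathcal S.
$$

For $k\in C$ the error is zero.

**Part 3.** Part 1 gives $\widehat{\mathcal S}\subseteq\mathcal S$. For $k\in\mathcal S$, Part 2 and Assumption 2 give $\|\widehat\delta^k-\delta^k\|_\infty<\|\delta^k\|_\infty$, so $\widehat\delta^k\ne0$. □

### B Proof of Corollary 1

*Proof.* Lowering $a_0$ to zero preserves the assumptions and does not increase $\zeta$, so take $a_0=0$. Let $M$ project onto the orthogonal complement of the columns of $X_0$. The vector $\sigma(I_n-M)\varepsilon$ can be absorbed by changing $w^*$. The model then holds with noise $M\varepsilon$ and the same $\delta^k$. For this noise, the inequality for $k=0$ in $\mathcal E$ reads $0\le0$.

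For $k\ge1$, let $\Pi_k$ project onto a $p$-dimensional subspace of the range of $M$ that contains the columns of $MX_k$. Then $\|X_k^\top M\varepsilon\|\le\|X_k\|_{\mathrm{op}}\|\Pi_k\varepsilon\|$. Since $M$ has rank $n-p$, the ratio $\|\Pi_k\varepsilon\|^2/\|M\varepsilon\|^2$ is $\mathrm{Beta}(p/2,(n-2p)/2)$. By (3) and a union bound, $\mathcal E$ holds for $M\varepsilon$ with probability at least $1-\alpha/2$.

Moreover, $\|M\varepsilon\|\le\|\varepsilon\|\le c_{\alpha/2}\sqrt n$ with probability at least $1-\alpha/2$. The argument of Appendix A is deterministic, so it applies on the intersection of these two events. □

### C Proof of Proposition 1

*Proof.* Take $p=1$, $\sigma=1$ and $\varepsilon\sim N(0,I_n)$, and keep the notation of Appendix A.

**1. The five corrections.** Fix $m$ and put $q=m+1$. Let $\delta^1,\dots,\delta^m\in\{-1,1\}$ and $\delta^q=0$. Choose donor series with

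$$
\|\mathcal Y_0\|^2=3n,\qquad\|\mathcal X_0^q\|^2=2n,\qquad\|\mathcal X_0^j\|^2=n\quad(1\le j\le m).
$$

Set $\lambda=\sqrt n$, $\eta=1/9$ and $\gamma=3$, and let $T_0\to\infty$. The matrix $X^\top X$ is fixed and positive definite. So the inequality of Assumption 3 holds for all $\Delta$ with a fixed $\kappa$, and $\rho\to0$. Assumption 2 eventually holds for any fixed $D$.

With sums running over $1\le j\le m$, direct calculation gives

$$
PX_q=\tfrac25\Big(X_0-\sum_jX_j\Big),\qquad X_q^\top X_S\Sigma^{-1}u=\tfrac25\Big(u^0-\sum_ju^j\Big). \tag{9}
$$

The scores $g=\sqrt nX^\top\varepsilon/\|\varepsilon\|$ converge in law to the nondegenerate distribution $N(0,X^\top X)$. The event $\mathcal E$ says that $|g_k|\le a_k/18$ for all $k\ge0$. The printed event says that $|g_k|\le2/5$ for all $k\ge1$.

Suppose that $g$ lies in a fixed bounded set, that $\|e\|\le2$, and that some minimizer has $\widehat\delta^q=0$. Since $X^\top e=g\|e\|/\sqrt n$, we have $\|Qe\|/\|e\|\to1$. The derivations of (7) and (8) need only $\widehat\omega^C=0$, $Qe\ne0$ and Assumptions 3 and 4. With $\|r\|\ge\|Qe\|$, they give $\|r\|/\|e\|\to1$ and $\widehat\omega-\omega^*\to0$, uniformly. Thus $\widehat\delta^j$ eventually has the sign of $\delta^j$, and the first-order conditions give

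$$
X_0^\top r=0,\qquad X_j^\top r=\lambda_j\delta^j\|r\|,\qquad X_q^\top r\ge-\lambda_q\|r\|.
$$

Substituting these and (9) into $(QX_q)^\top e=(QX_q)^\top r$ yields

$$
L\le R+o(1),\qquad\text{where}\quad L=\tfrac25\Big(g_0-\sum_jg_j\Big)-g_q,\quad R=a_q-\tfrac25\sum_ja_j\delta^j.
$$

Every row of Table 1 has $L>R$. For large $n$, conclusion 1 therefore fails whenever $\|e\|\le2$ and $g$ lies in a small fixed ball around the tabulated point. This event has a positive limiting probability, which exceeds $\alpha$ when $\alpha$ is small.

It remains to check the hypotheses, with $1-\eta=8/9$. In row (i), the second expression in (9) has absolute value at most $2/5$ at the true signs $u^j=\delta^j$, for any $|u^0|\le1$. In row (ii), the unweighted irrepresentable bound is $4/5$. In rows (iii)–(v), the weighted bound is $4/5$ and the unweighted bound is no larger. In each row, a small ball around $g$ lies inside the printed event, and also inside the event that results from omitting only the indicated correction.

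**2. The constant.** Let $q=1$, $\mathcal S=\{1\}$ and $a_0=a_1=1$. Choose $\|\mathcal Y_0\|^2=yn$, $\|\mathcal X_0^1\|^2=n$ and $\lambda_1^2=y/(y+5)$. Then

$$
\Sigma^{-1}=\begin{pmatrix}1/y&-1/y\\-1/y&1+1/y\end{pmatrix},\qquad\zeta=1+\frac2y,\qquad\kappa^2=\frac{2y}{y+4},\qquad\rho^2=\frac{y+4}{y+5}<1.
$$

Since $C$ is empty, Assumption 1 holds for any fixed $\eta$. Let $y\to\infty$ with $n/y\to\infty$. Then $\mathcal E$ has probability tending to one, while $X^\top e\to0$, $\|e\|\to1$ and $\|Qe\|\to1$ in probability.

Take $\delta^1=y$. The bound in Part 2 of Appendix A is $O_p(\sqrt y)$, so $\widehat\delta^1>0$ with probability tending to one. In that case $X^\top r=(0,\lambda_1\|r\|)^\top$. Because $\|X_1\|=1$, we get $\|Pr\|\ge\lambda_1\|r\|$, and hence

$$
\|r\|\ge\frac{\|Qe\|}{\sqrt{1-\lambda_1^2}}\to\infty\quad\text{in probability}.
$$

By (8), $\widehat\delta^1-\delta^1=o_p(1)-(1+1/y)\lambda_1\|r\|$ diverges. Meanwhile $\lambda\sigma a_1/n\to1$, $\kappa\to\sqrt2$ and $\zeta\to1$. □
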